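# A Short Convergence Proof for the Box Constrained Incomplete Oblique Projections Method with Positive Steering Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Scolnik, Echebest and Guardarucci for the bounded incomplete oblique projections method (BIOP). For a finite box, a matrix of any rank, and positive steering parameters that tend to zero and have divergent sum, every limit point of the iterates solves the box constrained least squares problem. The proof rests on one elementary estimate of the relative error of the inner iteration. The original formulation also admits steering parameters equal to zero. We show by a counterexample that the conclusion can then fail, so positivity cannot be dropped.

*Keywords:* Inconsistent systems, box constraints, incomplete projections, Halpern iteration.

*MSC:* 65F10, 90C25

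## 1. Introduction

Image reconstruction and related applications lead to large inconsistent linear systems whose unknowns have prescribed bounds. The usual model is

$$\min_{x\in\mathcal B}\|Ax-b\|_{D_m}^2,\qquad \mathcal B=\{x\in\mathbb R^n:\ l_i\le x_i\le u_i,\ i=1,\dots,n\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, the bounds $l_i\le u_i$ are finite, and $D_m$ is diagonal and positive definite.

In [8] Scolnik, Echebest and Guardarucci proposed the BIOP algorithm for (1). It alternates projections between the sets

$$\mathcal P^b=\{[x;Ax-b]:x\in\mathcal B\},\qquad \mathcal Q^b=\{[x;0]:x\in\mathcal B\},$$

and approximates the projection onto $\mathcal P^b$ by finitely many steps of the Halpern–Lions–Wittmann–Bauschke (HLWB) iteration [2, 3, 6]. Their main result [8, Lemmas 2 and 3] is that the projection errors vanish and every limit point is optimal. Their proof uses the HLWB convergence theorem, a coordinatewise analysis of the Karush–Kuhn–Tucker multipliers, and a theorem of Ortega and Rheinboldt.

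In this paper we obtain all these conclusions, for positive steering parameters, from compactness and the inequality that characterizes a projection. The main observation is that the map with which BIOP restores feasibility already supplies an error bound. It gives an estimate for HLWB that does not depend on the point being projected (Lemma 1), and the theorem follows in a few lines.

The proof in [8] infers that the accepted inner iterates become accurate because their steering parameters tend to zero. This step needs uniformity in the point being projected, which Lemma 1 provides. It also needs the number of inner steps to grow. That is automatic for positive parameters, such as the choice $1/(j+1)$ used in [8], but not for the zero parameters that [8] formally allows. With those the result is false (Theorem 2).

The closest earlier work on the inner iteration is that of Barros, Guigues, Behling and Santos [1]. They prove convergence of Halpern's iteration from a decrease inequality like (6) below, and obtain rates from error bounds under further conditions on the parameters. For averaged maps, the sufficiency of the conditions (4) goes back to [4, 9]. Our error bound is an elementary case of Hoffman's [7], our scalar recursion is a case of Xu's lemma [10], and the outer argument is the usual one for descent methods. None of these results is assumed.

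Section 2 treats the inner iteration and Section 3 contains the convergence proof. Section 4 contains the counterexample, which the proof does not use.

**Notations.**

- $\|\cdot\|$ is the Euclidean norm, and $t_+=\max(t,0)$.
- $D=\operatorname{diag}(I_n,D_m)$ induces $\langle\cdot,\cdot\rangle_D$ and $\|\cdot\|_D$ on $\mathbb R^{n+m}$. Projections in that space refer to this norm.
- $P(q)$ is the projection of $q$ onto $\mathcal P^b$.
- $\mathcal S_D$ is the set of points $[x;Ax-b]$ such that $x$ solves (1).

## 2. Some Basic Results

The projection $c$ of a point $y$ onto a closed convex set $C$ is the point of $C$ characterized by

$$\langle y-c,\,p-c\rangle_D\le0\qquad(p\in C).\tag{2}$$

In particular, $\|c-p\|_D^2\le\|y-p\|_D^2-\|y-c\|_D^2$ for $p\in C$.

Write $y=[z;v]$. The set $\mathcal P^b$ is the intersection of the $m$ hyperplanes $(Az-v-b)_i=0$ and the $n$ slabs $l_i\le z_i\le u_i$. Let $P_1,\dots,P_{m+n}$ be the projections onto these sets, and let $T=\sum_iw_iP_i$, with $w_i>0$ and $\sum_iw_i=1$.

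**Definition 1.** *For $y=[z;v]$, let $P^r(y)=[z^B;Az^B-b]\in\mathcal P^b$, where $z^B$ is the point of $\mathcal B$ nearest to $z$.*

**Algorithm 1** (*HLWB*). Given $q$, set $y_0=q$ and

$$y_j=\sigma_jq+(1-\sigma_j)T(y_{j-1}),\qquad j\ge1.\tag{3}$$

The steering parameters are always assumed to satisfy

$$0\le\sigma_j<1,\qquad\sigma_j\to0,\qquad\textstyle\sum_j\sigma_j=\infty.\tag{4}$$

The additional summability condition imposed in [8] is not needed.

**Lemma 1.** *There are numbers $\varepsilon_j\to0$, independent of $q$, such that*

$$\|y_j-P(q)\|_D^2\le\varepsilon_j\|q-P(q)\|_D^2.\tag{5}$$

*Proof.* For $y=[z;v]$, put $\delta(y)=\|y-P^r(y)\|_D$. We have

$$y-P^r(y)=[\,z-z^B;\ A(z-z^B)-(Az-v-b)\,].$$

Each entry of $z-z^B$ and of $Az-v-b$ is, in absolute value, a fixed multiple of one of the distances $\|y-P_i(y)\|_D$. Hence there is $\kappa>0$ with $\kappa\,\delta(y)^2\le\sum_iw_i\|y-P_i(y)\|_D^2$ for all $y$. By convexity and (2),

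$$\|T(y)-p\|_D^2\le\sum_iw_i\|P_i(y)-p\|_D^2\le\|y-p\|_D^2-\kappa\,\delta(y)^2\qquad(p\in\mathcal P^b).\tag{6}$$

Let $c=P(q)$, $R=\|q-c\|_D$, $y=y_{j-1}$ and $\sigma=\sigma_j$. Applying (2) and then (6), both with $p=P^r(y)$, gives

$$\langle q-c,T(y)-c\rangle_D\le\langle q-c,T(y)-P^r(y)\rangle_D\le R\,\delta(y).$$

Now expand the square of $y_j-c=\sigma(q-c)+(1-\sigma)(T(y)-c)$ and use (6) with $p=c$:

$$\begin{aligned}\|y_j-c\|_D^2&\le\sigma^2R^2+(1-\sigma)\big(\|y-c\|_D^2-\kappa\,\delta(y)^2+2\sigma R\,\delta(y)\big)\\&\le(1-\sigma)\|y-c\|_D^2+(1+1/\kappa)\sigma^2R^2.\end{aligned}$$

So (5) holds with $\varepsilon_0=1$ and $\varepsilon_j=(1-\sigma_j)\varepsilon_{j-1}+(1+1/\kappa)\sigma_j^2$. For any $\epsilon>0$ and all large $j$, we have $\varepsilon_j-\epsilon\le(1-\sigma_j)(\varepsilon_{j-1}-\epsilon)$. Since $\sum\sigma_j=\infty$, this gives $\limsup\varepsilon_j\le\epsilon$. $\square$

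## 3. Incomplete Oblique Projections Algorithm

Given $x^k\in\mathcal B$, write $r^k=Ax^k-b$, $p^k=[x^k;r^k]$ and $q^k=[x^k;0]$. Fix $\gamma\in(0,1)$ and numbers $\beta_k\in(0,1)$ with $\beta_k\to0$. The following test and algorithm are those of [8].

**Definition 2.** *An iterate $y_j$, $j\ge1$, of Algorithm 1 with $q=q^k$ is acceptable if*

$$\|y_j-T(y_{j-1})\|_D\le\beta_k\|q^k-T(y_{j-1})\|_D,\tag{7}$$

$$\|P^r(y_j)-q^k\|_D^2<\|p^k-q^k\|_D^2,\tag{8}$$

$$\|P^r(y_j)-y_j\|_D^2\le\gamma\|P^r(y_j)-p^k\|_D^2.\tag{9}$$

**Algorithm 2** (*BIOP*). Choose $x^0\in\mathcal B$. For $k=0,1,\dots$, run Algorithm 1 from $q^k$ up to the first acceptable iterate $y_{j_k}$, and set $p^{k+1}=P^r(y_{j_k})$.

As in the analysis of [8], the practical stopping test is disregarded.

Write $P(q^k)=[\hat x^k;\hat r^k]$ and $\mu^k=\hat x^k-x^k+A^TD_m\hat r^k$. Then (2) reads

$$(\mu^k)^T(x-\hat x^k)\ge0\qquad(x\in\mathcal B).\tag{10}$$

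Thus $\mu^k$ is the vector of multipliers of the bounds, as in [8]. Since (1) is convex, a point $[\bar x;\bar r]\in\mathcal P^b$ lies in $\mathcal S_D$ exactly when

$$(A^TD_m\bar r)^T(x-\bar x)\ge0\qquad(x\in\mathcal B).\tag{11}$$

**Lemma 2.** *If $p^k\notin\mathcal S_D$, an acceptable iterate exists.*

*Proof.* We have $P(q^k)\ne p^k$, since otherwise (10) would give (11). By Lemma 1 and continuity of $P^r$, both $y_j$ and $P^r(y_j)$ tend to $P(q^k)$. In the limit (8) and (9) hold strictly, so they hold for large $j$. By (3), condition (7) holds once $\sigma_j\le\beta_k$. $\square$

The algorithm therefore either reaches a solution or generates an infinite sequence.

### 3.1. Convergence of the BIOP algorithm

**Theorem 1.** *Let $\{p^k\}$ be an infinite sequence generated by Algorithm 2, with parameters satisfying (4). Suppose that $\sigma_j>0$ for all $j$ or, more generally, that $j_k\to\infty$. Then:*

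(i) *$\|r^{k+1}\|_{D_m}^2\le\|r^k\|_{D_m}^2-\|x^{k+1}-x^k\|^2$, so $\|r^k\|_{D_m}$ decreases and converges.*

(ii) *The differences $p^{k+1}-p^k$, $p^{k+1}-P(q^k)$ and $p^k-P(q^k)$ tend to zero.*

(iii) *$A^TD_mr^k-\mu^k\to0$, and $\mu_i^k\min(x_i^k-l_i,\,u_i-x_i^k)\to0$ for each $i$.*

(iv) *The sequence $\{p^k\}$ has limit points, and all of them belong to $\mathcal S_D$. If $\mathcal S_D$ is a single point, the sequence converges to it.*

*Proof.* At an accepted index $j$ we have $T(y_{j-1})\ne q^k$, since otherwise $y_j=q^k$ and $P^r(y_j)=p^k$, against (8). So (3) and (7) give $\sigma_{j_k}\le\beta_k\to0$. If every $\sigma_j$ is positive, this forces $j_k\to\infty$.

(i) This is (8) written in components.

(ii) Summing (i) gives $x^{k+1}-x^k\to0$, and hence $p^{k+1}-p^k\to0$. Also $\|q^k-P(q^k)\|_D\le\|q^k-p^k\|_D\le\|r^0\|_{D_m}$. By (9) and Lemma 1,

$$\|p^{k+1}-P(q^k)\|_D\le\sqrt\gamma\,\|p^{k+1}-p^k\|_D+\sqrt{\varepsilon_{j_k}}\,\|r^0\|_{D_m}\to0.$$

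The third limit follows from the first two.

(iii) By (ii), $\mu^k-A^TD_mr^k=(\hat x^k-x^k)+A^TD_m(\hat r^k-r^k)\to0$. In particular $\mu^k$ is bounded. If $\mu_i^k\ne0$, then (10) forces $\hat x_i^k\in\{l_i,u_i\}$. Hence the product in (iii) is at most $|\mu_i^k|\,|x_i^k-\hat x_i^k|$ in absolute value, and this tends to zero.

(iv) The sequence lies in the compact set $\mathcal P^b$. Along a subsequence converging to $[\bar x;\bar r]$, we have $\hat x^k\to\bar x$ and $\mu^k\to A^TD_m\bar r$, so (10) becomes (11) in the limit. Finally, a bounded sequence with only one limit point converges. $\square$

## 4. A Counterexample with Zero Steering Parameters

When $\sigma_j=0$, condition (7) holds automatically at the index $j$, and $j_k$ may stay bounded.

**Theorem 2.** *There are a problem (1) with $m=9$, $n=7$, $D_m=I$ and $l_i<u_i$, positive weights, $\gamma\in(0,1)$, $x^0\in\mathcal B$, and parameters $\sigma_j\in[0,1)$ equal to $1/(j+1)$ for all large $j$, with the following property. For every choice of $\{\beta_k\}$, Algorithm 2 generates an infinite sequence with no limit point in $\mathcal S_D$.*

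These parameters satisfy all the conditions of [8], including $\sum_j|\sigma_j-\sigma_{j+s}|<\infty$ for every $s\ge1$.

### 4.1. A problem on which HLWB lands at the wrong point

**Lemma 3.** *There are a problem (1) with $m=8$, $n=6$, $D_m=I$, $l_i<u_i$ and $0\in\mathcal B$, positive weights with $\sum w_i<1$, and $\sigma_1,\dots,\sigma_J\in[0,1)$, such that:*

(i) *$x=0$ does not solve (1);*

(ii) *the iteration (3) with $T=I-\sum w_i(I-P_i)$ and $q=[0;0]$ satisfies $y_1,\dots,y_{J-1}\notin\mathcal P^b$ and $y_J=[0;-b]$.*

*Proof.* We place the target $[0;-b]$ at the origin. The bounds will slowly turn one component of $q$ through half a revolution, and then another. The iterate then becomes a negative multiple of $q$, and one steering step cancels it.

*Step 1: a planar flow.* Let $\nu_1,\nu_2,\nu_3\in\mathbb R^2$ be the unit vectors with angles $-\pi/6$, $\pi/6$, $\pi/2$, and let

$$g(\xi)=\tfrac12\sum_{i=1}^3(4-i)\langle\nu_i,\xi\rangle_+^2.$$

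Along $\dot\xi=-\nabla g(\xi)$, the polar angle $\theta$ satisfies

$$2\dot\theta=\begin{cases}\sqrt3\sin(2\theta+\pi/6),&0\le\theta\le\pi/3,\\-\sqrt3\cos2\theta,&\pi/3\le\theta\le2\pi/3,\\-\sin2\theta,&2\pi/3\le\theta\le\pi.\end{cases}$$

By continuity, $\dot\theta>0$ on $[-2\theta_0,\pi)$ for some small $\theta_0>0$. Let $d$ be the unit vector with angle $-\theta_0$. For $\xi$ near $d$, the flow carries $\xi$ to $-\lambda_+(\xi)d$ in a time $t_+(\xi)$. The reversed flow carries $-\xi$ to $\lambda_-(\xi)d$ in a time $t_-(\xi)$. All four functions are positive and continuous.

*Step 2: the data.* Let $H=K\oplus E\oplus U$, with $K=\mathbb R^2\times\mathbb R^4$, $E=\mathbb R^2$ and $U=\mathbb R^6$. Superscripts denote components. Let $\Lambda$ act on $K$, $E$, $U$ as multiplication by $1$, $\alpha=0.8$ and $0.95$, respectively.

The data depend on a large integer $N$ and on a parameter

$$\varphi=(\xi_+,\zeta,\xi_-,\tau)\in\mathbb R^2\times\mathbb R^4\times\mathbb R^2\times\mathbb R^6,$$

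which ranges over a small fixed closed ball $\Omega$ centred at $\varphi_0=(d,0,d,0)$. All estimates below are uniform on $\Omega$. Write $\lambda_\pm=\lambda_\pm(\xi_\pm)$ and $t_\pm=t_\pm(\xi_\pm)$.

Let $\eta=1/10$, let $f_1=f_2=0$, and let $f_3,\dots,f_6$ be the standard basis of $\mathbb R^4$. Put $q^K=(\xi_+,\zeta)$, $q^E=\xi_-$, and

$$\begin{aligned}e_i^K&=(\eta\nu_i,\ f_i/N),&e_i^E&=\psi_id&&(i\le3),\\e_i^K&=(\psi_id,\ f_i/N),&e_i^E&=\eta\nu_{i-3}&&(i\ge4).\end{aligned}$$

Here the scalar $\psi_i$ is determined by $\langle e_i^K,q^K\rangle+\langle e_i^E,q^E\rangle+\tau_i=0$. At $\varphi_0$ we have $|\psi_i|\le\eta$, so the Gram matrix $\Gamma$ of the six vectors $(e_i^K,e_i^E)$ has trace below $1/2$ for small $\Omega$ and large $N$.

Let the $e_i^U$ be the columns of $(I-\Gamma)^{1/2}$, and define $q^U$ by $\langle e_i^U,q^U\rangle=\tau_i$. Then the $e_i$ are orthonormal and orthogonal to $q$, and the $e_i^K$ form a basis of $K$. Set

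$$T(y)=\Lambda y-V(y),\qquad V(y)=\sum_{i=1}^6\omega_i(\langle e_i,y\rangle-u_i)_+\,e_i,$$

where

$$u_i=\frac1N,\quad\omega_i=\frac{(4-i)\,t_+}{\eta^2N^2}\quad(i\le3);\qquad u_i=0,\quad\omega_i=\frac{\alpha(7-i)\,t_-}{\eta^2N^3}\quad(i\ge4).$$

For large $N$, the map $I-T$ is a contraction. So $T$ is invertible, and its inverse depends continuously on $\varphi$.

*Step 3: these data come from a problem (1).* Let $z_i=\langle e_i,y\rangle$, and let $s$ be the component of $y$ in the orthogonal complement $S$ of the $e_i$. Since the $e_i^K$ form a basis of $K$, the space $K$ is a graph $s=Az$. It is the kernel of the positive semidefinite map $I-\Lambda$. Therefore

$$\langle(I-\Lambda)y,y\rangle=\langle M(s-Az),s-Az\rangle$$

with $M$ positive definite on $S$. In orthonormal coordinates on $S$ that diagonalize $M$, this identity says

$$I-\Lambda=\sum_{i=1}^8w_i(I-P_i),$$

where $P_i$ projects onto the hyperplane $(Az-s)_i=0$ and $w_i>0$. Taking traces gives $\sum_{i\le8}w_i=0.7$.

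Put $w_{8+i}=\omega_i$, so that the total weight is below $1$. Let $b=q\in S$ and $v=s-b$. In the coordinates $[z;v]$, the point $q$ is $[0;0]$ and the origin of $H$ is $[0;-b]$.

The map $T$ is an average of the identity and of projections onto convex sets containing the origin. So all iterates have norm at most $\|q\|$, and lower bounds $l_i<-\|q\|$ are never violated. With such bounds, the iteration generated by $T$ is the one in the statement, and $\mathcal P^b\subset K$.

*Step 4: the forward orbit.* Let $F=T^{N^2}(q)$. The $E$ and $U$ components of $T^j(q)$ are $O(0.95^j+N^{-2})$. The $\mathbb R^4$ part of its $K$ component moves by $O(1/N)$ in $N^2$ steps. The planar part follows Euler's scheme for $\dot\xi=-\nabla g(\xi)$ with step $t_+/N^2$, with an error $N^{-2}O(0.95^j+1/N)$ at step $j$. These errors sum to $O(1/N)$, and $\nabla g$ is Lipschitz. Hence

$$F\to\big((-\lambda_+d,\ \zeta),\,0,\,0\big)\qquad(N\to\infty).\tag{12}$$

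*Step 5: the backward orbit.* Put $\sigma=\lambda_+/(1+\lambda_+)$ and $\rho=\alpha^{N^3}\sigma/\lambda_-$. Define

$$Y_j=T^{-j}(-\rho q),\qquad X_j=\alpha^{j-N^3}Y_j,\qquad G=Y_{N^3}=X_{N^3}.$$

Then $X_0=-(\sigma/\lambda_-)q$ and

$$X_{j+1}=\alpha\Lambda^{-1}X_j+\alpha^{j+1-N^3}\Lambda^{-1}V(Y_{j+1}),\qquad\|\alpha\Lambda^{-1}\|=1.$$

We always have $\|V(y)\|=O(N^{-2})\|y\|$, and in particular $\|X_{j+1}\|\le2\|X_j\|$. When $\|y\|\le1/N$, the first three bounds contribute nothing, and $\|V(y)\|=O(N^{-3})\|y\|$.

If $j<N^3-N$ and $X_j$ is bounded by a fixed constant, then $\|Y_{j+1}\|=O(\alpha^N)<1/N$. By induction, $\|X_j\|$ grows by a factor $1+O(N^{-3})$ in each of the first $N^3-N$ steps, and by $1+O(N^{-2})$ in each of the last $N$. Thus the $X_j$ are uniformly bounded.

On $K\oplus U$ the map $\alpha\Lambda^{-1}$ has norm below $0.9$, so those components of $X_j$ are $O(0.9^j+N^{-2})$. Consequently $X_j^E$ follows the implicit Euler scheme for $\dot\xi=\nabla g(\xi)$ with step $t_-/N^3$, with errors that sum to $O(1/N)$. The flow is positively homogeneous, so

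$$G\to(0,\ \sigma d,\ 0)\qquad(N\to\infty).\tag{13}$$

*Step 6: matching the orbits.* Consider $q+F/\lambda_+-G/\sigma$, with its $U$ component expressed by the six inner products with the $e_i^U$. This defines a continuous map $\Phi_N:\Omega\to\mathbb R^{14}$. By (12) and (13), uniformly on $\Omega$,

$$\Phi_N(\varphi)\to\big(\xi_+-d,\ (1+1/\lambda_+)\zeta,\ \xi_--d,\ \tau\big).$$

For large $N$, therefore, $\langle\Phi_N(\varphi),\varphi-\varphi_0\rangle>0$ on the boundary of $\Omega$. A continuous field on a ball that points outward on the boundary has a zero, by Brouwer's theorem [5, §9.1]. Fix such an $N$ and such a zero. Then $\sigma q+(1-\sigma)F=G$.

Let $J=N^2+N^3$, $\sigma_{N^2}=\sigma$ and $\sigma_J=\rho/(1+\rho)$, and let the other $\sigma_j$ with $j\le J$ be zero. Then $y_{N^2}=G$ and $T(y_{J-1})=-\rho q$. Hence $y_J$ is the origin of $H$.

The injective map $T$ fixes every point of $\mathcal P^b$. So $y_j\in\mathcal P^b$ would imply $q=y_j$ if $j<N^2$, and $-\rho q=y_j$ if $N^2\le j<J$. Both are impossible because $q\notin K$. This proves (ii).

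*Step 7: proof of (i).* By (3),

$$y_j^K-q^K=(1-\sigma_j)\big(y_{j-1}^K-q^K-V(y_{j-1})^K\big).$$

Since $y_J=0$, it follows that $q^K=\sum_im_ie_i^K$ with $m_i\ge0$, and that $m_i>0$ if the $i$-th upper bound is violated by some earlier iterate. By Step 4, $\langle e_1,y_N\rangle=\eta\langle\nu_1,\xi_+\rangle+o(1)>u_1$ for large $N$. So $m_1>0$.

Take $z=(1/N,0,\dots,0)\in\mathcal B$, and let $y\in K$ have coordinates $z$ and $s=Az$. Then $b^TAz=\langle q,y\rangle=m_1/N>0$. Thus $z$ is a feasible descent direction for (1) at $x=0$. $\square$

### 4.2. Proof of Theorem 2

To the problem of Lemma 3, add a variable $x_7\in[-1,1]$ and the equation $x_7=0$. Give each of the two new constraints half of the remaining weight, and call this value $w$. The map $T$ acts separately on the old and the new coordinates. For an integer $J'>J$ to be chosen, put $\sigma_j=0$ for $J<j\le J'$ and $\sigma_j=1/(j+1)$ for $j>J'$. Start from $x^0=(0,\dots,0,1)$.

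Suppose that $x^k=(0,\dots,0,t)$ with $0<t\le1$. The old coordinates of $y_j$ are those of Lemma 3, and they equal $[0;-b]$ for $J\le j\le J'$. The new coordinates are $\frac t2(1+\theta_j,\,1-\theta_j)$, where

$$\theta_0=1,\qquad\theta_j=\sigma_j+(1-\sigma_j)(1-w)\theta_{j-1}\in(0,1)\quad(j\ge1).$$

For $1\le j<J$, Lemma 3(ii) bounds the left side of (9) below by a positive constant independent of $k$. The right side is at most $\gamma(\operatorname{diam}\mathcal P^b)^2$. Fix $\gamma$ so small that all these indices are rejected.

At $j=J'$, condition (7) holds because $\sigma_{J'}=0$. Conditions (8) and (9) reduce to

$$(1+\theta_{J'}^2)/2<1,\qquad\theta_{J'}^2\le\gamma(1-\theta_{J'})^2/2.$$

Both hold for large $J'$, since $\theta_{J'}=(1-w)^{J'-J}\theta_J$.

Hence $J\le j_k\le J'$, and $x^{k+1}=(0,\dots,0,t')$ with $0<t'<t$. By induction the sequence is infinite, and the first six coordinates of every $x^k$ are zero. The problem separates into its two blocks, so by Lemma 3(i) no limit point solves it. $\square$

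## 5. Conclusions

For a finite box and positive steering parameters satisfying (4), the convergence of BIOP follows from the descent condition (8), the feasibility condition (9) and the uniform estimate (5). Condition (7) serves only to make the number of inner steps tend to infinity. If zero parameters are allowed, it no longer does so, and the iterates can remain away from the solution set.
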